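# The Exact Privacy Exponent of the Shuffle Model with Personalized Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling locally randomized messages strengthens their central differential privacy. When each user has a personal budget, the messages have different laws, and existing analyses keep only a part common to all of them, the "clones". The resulting $\delta$ can be too large by a factor exponential in the number $n$ of users. We identify the true exponent. Under an overlap and a cover condition on the randomizers, we prove matching upper and lower bounds of the form $n^{-1/2}e^{-E(\epsilon)}$ on the worst-case $\delta$, up to a constant factor and an arbitrarily small relative error in $E$ and $\epsilon$. Here $E$ is a variational quantity with one term per user. The bounds hold uniformly from $\epsilon=0$ to constant $\epsilon$, where Gaussian approximations fail. They allow arbitrary message spaces, unbounded likelihood ratios, and pure or approximate local privacy. The proof shows that, after a bounded number of messages is revealed, every test on the shuffled output acts approximately by one reweighting common to all users. We also show that the cover condition cannot simply be dropped: the user with the largest budget need not be the least protected.

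## 1 Introduction

In the shuffle model [2, 9], users randomize their own data, and a shuffler removes the order of the messages before an analyzer sees them. Each message is then hidden among the others, so the central guarantee can be far stronger than the local one.

Most analyses give every user the same randomizer. Under personalized local differential privacy (PLDP), user $i$ has its own parameters $(\epsilon_i,\delta_i)$ and its own randomizer $R_i$ [4, 14, 15]. Our starting point is the bound of Liu, Liu, Xiong, Gu and Chen [14]. They use a hypothesis test to assign each user a clone probability $p_i$, compute the trade-off function of the clone counts, and convert it into a value of $\delta$ for each central $\epsilon$.

That bound comes with no matching lower bound, and two difficulties stand in the way of one. Messages that are not clones also hide the target, and discarding them changes the rate at which $\delta$ decays. A central limit approximation keeps these messages, but it has the wrong rate at fixed $\epsilon$ and can err on the unsafe side. Section 4 exhibits both effects.

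We replace the number $p_i$ by a cost function. For a positive function $u$ on messages, let $\mu^u$ be the law $\mu$ reweighted by $u$. The exponent for user 1 is

$$
E(\epsilon)=\inf_u\Big\{\sum_{i=2}^n\inf_x \mathrm{KL}\big(R_i(x)^u\,\|\,R_i(x)\big)\ :\ \sup_{x,x'}\frac{\mathbb E\,u(R_1(x))}{\mathbb E\,u(R_1(x'))}\ge e^{\epsilon}\Big\}.
$$

The same $u$ appears in every term, and the worst input is chosen separately for each user.

First, we show that no test beats this exponent. We reveal a few messages until the target is nearly independent of each remaining user, conditionally on the test accepting. The symmetry of the test then forces all users to be reweighted in nearly the same way. Second, we turn any reweighting into an explicit attack, which gives the matching lower bound.

The contributions are as follows.

- We determine the worst-case trade-off curve to first order for type I errors ranging from a small constant down to $e^{-\Theta(n)}$ (Theorem 1).
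- We give matching bounds on $\delta(\epsilon)$ with exponent $E$ (Theorem 2). The constants do not depend on the size or dimension of the message space. To our knowledge, the exponent at fixed $\epsilon$ was not previously known for general personalized randomizers.
- We apply the bounds to randomized response and to the Laplace and Gaussian mechanisms. We also give a Laplace instance on which the reduction in [14] to the largest budget fails (Section 4).

The constants in the general theorems are large. These theorems identify the best possible exponent, but they are not a numerical accountant for small $n$.

## 2 Preliminaries

### 2.1 Central and Local Differential Privacy

We write $\mu(u)=\int u\,d\mu$. A *test* is a measurable function with values in $[0,1]$. Logarithms are natural.

**Definition 1 (Differential privacy [8]).** A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on any two datasets differing in one entry satisfy $P(\varphi)\le e^\epsilon Q(\varphi)+\delta$ for every test $\varphi$.

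**Definition 2 (Personalized local privacy).** Randomizers $R_1,\dots,R_n$ from an input set $\mathcal X$ to a measurable space $\mathcal Z$ satisfy $(\epsilon_i,\delta_i)$-PLDP if each $R_i$ is $(\epsilon_i,\delta_i)$-DP on datasets of size one.

For a probability measure $\mu$ and a function $u\ge0$ with $0<\mu(u)<\infty$, put

$$
\mu^u=\frac{u\,\mu}{\mu(u)},\qquad \kappa(\mu,u)=\mathrm{KL}(\mu^u\|\mu),\qquad \psi(t)=t\log t-t+1\ge0 .
$$

Thus $\kappa(\mu,u)$ is unchanged when $u$ is rescaled, and it equals $\mu(\psi(u))$ when $\mu(u)=1$. For densities $p,q$ we use Pinsker's inequality, the bound $\int(\sqrt p-\sqrt q)^2\le \mathrm{KL}(p\|q)$, and the Bretagnolle–Huber inequality $\int\min(p,q)\ge\frac12e^{-\mathrm{KL}(p\|q)}$ [3].

### 2.2 Shuffle-based Privacy

The users independently send $Z_i\sim R_i(x_i)$, and the analyzer receives these messages in uniformly random order. The randomizers are fixed and public, so also releasing the shuffled budgets, as in [14], adds nothing. Tests on the output correspond to symmetric tests on $\mathcal Z^n$.

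We study one user at a time and label that user 1. It need not have the largest budget. Let $(P,Q)$ range over the output laws of all ordered pairs of datasets that differ only at user 1. Define

$$
\beta(\alpha)=\sup\{P(\varphi):Q(\varphi)\le\alpha\},\qquad \ell(h)=\log\frac{\beta(e^{-h})}{e^{-h}} .
$$

Then $1-\beta$ is the worst-case trade-off curve of $f$-DP [7]. The function $\ell$ is nondecreasing, because a test can be multiplied by a constant in $[0,1]$. The smallest valid $\delta$ for user 1 is

$$
\delta(\epsilon)=\sup_{0\le \alpha\le1}\big(\beta(\alpha)-e^\epsilon\alpha\big). \tag{1}
$$

The guarantee of the whole protocol is the maximum of these profiles over the users.

For a single randomizer, the standard tools are the privacy blanket [1] and clones [10, 11], with an $f$-DP treatment in [21]. Su, Cheng and Wang [19] show that the blanket is the best such decomposition, and leave the exact amplification open. Takagi and Liew [20] give upper and lower asymptotics for $n^{-1/2}\ll\epsilon\lesssim\sqrt{\log n/n}$, which do not match for Laplace or Gaussian noise. Shvets [18] finds the sharp curve at $\epsilon=\Theta(n^{-1/2})$ for binary inputs, finite outputs and a fixed composition, and gives a Chernoff bound when all other users hold the same input. Han and Niles-Weed [12] compare shuffled heterogeneous samples with i.i.d. ones. The personalized bounds [4, 14, 15] all pass through clone counts.

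## 3 Privacy Analysis

We first define the cost function that measures confounding. We then analyze an arbitrary test, starting with the target and continuing with the other users. Finally we derive the trade-off curve and convert it to $(\epsilon,\delta)$-DP.

### 3.1 Confounding Effect $K$

Budgets alone imply no amplification, since a private randomizer may attach its user's name to the message. We therefore need a condition relating the randomizers.

**Definition 3 (Regularity).** Let $0<c<1$, and let $\omega(L)\to0$ as $L\to\infty$. The population is *$(c,\omega)$-regular for user 1* if there is a probability measure $\nu$ with respect to which every $R_i(x)$ has a density $r_{i,x}$ such that the following hold.

- *Overlap.* For all $i$, $x$ and $L\ge1$, we have $R_i(x)\{r_{i,x}>L\}\le\omega(L)$ and $\nu\{r_{i,x}<1/L\}\le\omega(L)$.
- *Cover.* We have $r_{1,x}\le1/c$ for all $x$. At least $cn$ users $i\ge2$, called *covering users*, have $r_{i,x}\ge c$ for all $x$.

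Overlap permits unbounded likelihood ratios. Cover asks that a fixed fraction of the users have tails at least as heavy as the target's. Section 4 verifies both for the usual mechanisms. We assume regularity throughout Section 3.

**Definition 4 (Cost and exponent).** A *tilt* is a measurable $u:\mathcal Z\to(0,\infty)$ with $\log u$ bounded. Its cost and its gain are

$$
K(u)=\sum_{i=2}^n\inf_x\kappa(R_i(x),u),\qquad G(u)=\sup_{x,x'}\log\frac{R_1(x)(u)}{R_1(x')(u)} .
$$

Set $\Lambda(h)=\sup\{G(u):K(u)\le h\}$ and $E(\epsilon)=\inf\{K(u):G(u)\ge\epsilon\}$.

Below, $A\ge1$ is a parameter. Unless stated otherwise, $b$ and $C$ denote positive constants that depend only on $A,c,\omega$ and may change between occurrences.

**Lemma 1 (Overlap).** Let $\mu=R_i(x)$ and $\rho=\min(\mu,\nu)$, and let $\lambda$ be either $\mu$ or $\nu$. If $w\ge0$, $\lambda(w)=1$ and $\lambda(\psi(w))\le A$, then $\rho(\min(w,1))\ge b$.

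*Proof.* By Bretagnolle–Huber, $\lambda(\min(w,1))\ge e^{-A}/2$. By overlap, $\rho\ge\lambda/L$ outside a set of $\lambda$-measure at most $\omega(L)$. Choose $L$ with $\omega(L)\le e^{-A}/4$ and take $b=e^{-A}/(4L)$. ∎

For $s>0$, write $[t]_s=\min(\max(t,e^{-s}),e^s)$.

**Lemma 2 (Clipping).** Let $\mu$ be any probability measure.

(a) If $w\ge0$ and $0<\mu(w)<\infty$, then $\kappa(\mu,[w]_s)\le\kappa(\mu,w)$.

(b) For all $t\ge0$, $|t-[t]_s|\le\psi(t)/s$.

(c) If $w,w'$ take values in $[e^{-s},e^s]$, then $|\kappa(\mu,w)-\kappa(\mu,w')|\le2se^{2s}\mu(|\log w-\log w'|)$. In particular, $\kappa(\mu,w)\le2s^2e^{2s}$.

*Proof.* (a) Let $p=w/\mu(w)$ and $\bar p=[w]_s/\mu([w]_s)$. Both $p/\bar p$ and $\log\bar p$ are nondecreasing functions of $w$. Nonnegativity of KL and Chebyshev's association inequality under $\bar p\mu$ give
$$\mu(p\log p)\ge\mu(p\log\bar p)\ge\mu(\bar p\log\bar p).$$

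(b) The function $\psi$ is convex and nonnegative, and $\psi'(e^{\pm s})=\pm s$.

(c) Let $f_t=(1-t)\log w+t\log w'$. The derivative of $\kappa(\mu,e^{f_t})$ in $t$ is the covariance of $f_t$ and $\log w'-\log w$ under $\mu^{e^{f_t}}$. This law has density at most $e^{2s}$, and $f_t$ has oscillation at most $2s$. Integrate over $t\in[0,1]$. For the last claim take $w'=1$. ∎

**Lemma 3 (Tilts of small cost).** If $u$ is a tilt with $\nu(u)=1$ and $K(u)\le An$, then $\nu(\psi(u))\le CK(u)/n$ and $G(u)\le C\sqrt{K(u)/n}$.

*Proof.* For $0<t\le1$, some covering user has an output law $\mu$ with $\kappa(\mu,u)\le K(u)/(cn)+t$. Let $v=u/\mu(u)$. Lemma 1 gives $1/\mu(u)=\nu(v)\ge b$. The function
$$y\mapsto y\,\nu(\psi(u/y))=\nu(\psi(u))+y-1-\log y$$
is minimized at $y=1$. Taking $y=\mu(u)$ and using $\nu\le\mu/c$, we get
$$\nu(\psi(u))\le\mu(u)\,\nu(\psi(v))\le\kappa(\mu,u)/(bc).$$
Letting $t\to0$ proves the first claim.

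Next, $|R_1(x)(u)-R_1(x')(u)|\le\nu(|u-1|)/c$, and $R_1(x')(u)\ge b$ by Lemma 1. Pinsker's inequality gives the second claim. ∎

### 3.2 Quantifying $K$ with Hypothesis Testing

Fix the other users' laws $\mu_i=R_i(x_i)$ and a symmetric test $\varphi$. In this subsection, the messages are independent with $Z_1\sim\nu$ and $Z_i\sim\mu_i$.

A *state* is a set $S\subset\{2,\dots,n\}$ with $|S|\le cn/2$, together with values $z_S$, such that
$$m=\mathbb E[\varphi\mid Z_S=z_S]>0 .$$
Conditioning here means fixing the named coordinates and integrating out the others. Users $i\ge2$ outside $S$ are *free*. Put $H=\log(1/m)$, and for free $i$ define

$$
u(z)=\frac{\mathbb E[\varphi\mid z_S,\,Z_1=z]}{m},\qquad
v_i(y)=\frac{\mathbb E[\varphi\mid z_S,\,Z_i=y]}{m},\qquad
g_i(z,y)=\frac{\mathbb E[\varphi\mid z_S,\,Z_1=z,\,Z_i=y]}{m}.
$$

Then $\nu(u)=\mu_i(v_i)=1$, and

$$
g_i(z,y)=g_i(y,z),\qquad u(z)=\int g_i(z,y)\,\mu_i(dy),\qquad v_i(z)=\int g_i(z,y)\,\nu(dy). \tag{2}
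$$

The symmetry in (2) is the only property of the shuffler that the upper bound uses.

#### 3.2.1 Hypothesis Testing on the Target's Message

We first show that the target bears only an $O(1/n)$ share of the cost $H$.

**Lemma 4.** At every state:

(a) $\sum_{i\text{ free}}\kappa(\mu_i,v_i)\le H$;

(b) $1-\nu(\sqrt u)\le4H/(c^2n)$;

(c) if $H\le An$, then $\nu(\psi(u))\le CH/n$.

*Proof.* Let $W$ be the law of $Z_1$ and the free messages, reweighted by $\varphi/m$. Its density is at most $1/m$, so its divergence from the product law is at most $H$. Condition on $Z_1$ and use superadditivity of KL against a product measure, as in Csiszár [5]. With subscripts denoting marginals, this gives

$$
\sum_{i\text{ free}}\mathrm{KL}(W_{1i}\,\|\,W_1\otimes\mu_i)\le H. \tag{3}
$$

Since $W_i=v_i\mu_i$, data processing gives (a).

(b) Let $J$ be the set of free covering users, so that $|J|\ge cn/2$. For some $i\in J$, the term in (3) is at most $2H/(cn)$. Since $\mu_i\ge c\nu$,
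$$\iint\big(\sqrt{g_i(z,y)}-\sqrt{u(z)}\big)^2\,\nu(dz)\,\nu(dy)\le\frac{2H}{c^2n}.$$
By symmetry, the same holds with $u(y)$ in place of $u(z)$. The triangle inequality yields
$$2\big(1-\nu(\sqrt u)^2\big)=\iint\big(\sqrt{u(z)}-\sqrt{u(y)}\big)^2\,\nu(dz)\,\nu(dy)\le\frac{8H}{c^2n}.$$
This implies (b), because $\nu(\sqrt u)\le1$.

(c) Choose $L$ with $4\omega(L)\le e^{-4A/c}$. Call $Z_i$ *good* if $r_{i,x_i}(Z_i)\le L$. Let $F$ be the event that fewer than half of the messages in $J$ are good. Under the product law,
$$\Pr[F]\le2^{|J|}\omega(L)^{|J|/2}\le e^{-An}\le m .$$
Also $\varphi\le\mathbf 1_F+\frac2{|J|}\sum_{i\in J}\varphi\,\mathbf 1\{Z_i\text{ good}\}$. Condition on $z_S$ and $Z_1=z$. Since $\mu_i\le L\nu$ on good messages, (2) gives
$$u\le1+2L\bar v,\qquad\text{where } \bar v=\frac1{|J|}\sum_{i\in J}v_i .$$
By convexity, cover and (a), we have $\nu(\psi(\bar v))\le2H/(c^2n)$.

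Where $u\ge1+4L$, we have $\bar v\ge2$, and hence $\psi(u)\le\psi(1+2L\bar v)\le C\psi(\bar v)$. Elsewhere, $\psi(u)\le(u-1)^2\le C(\sqrt u-1)^2$. Finally, $\nu((\sqrt u-1)^2)=2(1-\nu(\sqrt u))$, so (b) completes the proof. ∎

#### 3.2.2 Hypothesis Testing on the Remaining Messages

For a free user $i$, measure its dependence on the target by

$$
d_i=\nu(e_i),\qquad e_i(z)=\sqrt{u(z)}-\int\sqrt{g_i(z,y)\,v_i(y)}\,\mu_i(dy).
$$

By Cauchy–Schwarz, $e_i\ge0$. We make every $d_i$ small by revealing messages. This device is known as pinning, or correlation rounding [13, 16, 17]. What is specific to our setting is its combination with the symmetry (2) and the $O(H/n)$ bounds of Lemma 4.

Fix $\theta>0$. Start at $S=\emptyset$, and denote the initial quantities by $m_0>0$, $H_0$ and $u_0$. While $|S|<\lfloor cn/2\rfloor$ and some free $i$ has $d_i>\theta$, take the least such $i$, draw $z_i\sim v_i\mu_i$, and add $i$ to $S$.

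**Lemma 5 (Pinning).** The final state satisfies $\mathbb E\,\lambda(u)=\lambda(u_0)$ for every probability measure $\lambda\ll\nu$. Moreover,

$$
\mathbb E\,e^{H}\le e^{H_0},\qquad
\theta\,\mathbb E|S|\le\mathbb E\big[1-\nu(\sqrt u)\big]\le\frac{4H_0}{c^2n}.
$$

*Proof.* One step replaces $m$ by $m'=m\,v_i(z_i)$ and $u$ by $u'=g_i(\cdot,z_i)/v_i(z_i)$. If $v_i(y)=0$, then $g_i(\cdot,y)=0$ almost everywhere for $\nu$. Hence, given the current state,
$$\mathbb E\,\lambda(u')=\lambda(u),\qquad \mathbb E[1/m']\le1/m,\qquad \mathbb E\,\nu(\sqrt{u'})=\nu(\sqrt u)-d_i .$$
Sum over the boundedly many steps, and use $\nu(\sqrt{u_0})\le1$. This proves everything except the last inequality. That one follows from Lemma 4(b), since $\mathbb EH\le H_0$ by Jensen's inequality. ∎

The next lemma is the main step. If $d_i$ is small, then user $i$ already pays for the target's clipped reweighting.

**Lemma 6 (Common tilt).** For all $A,M\ge1$ and $\eta>0$, there is $\xi=\xi(A,M,\eta,c,\omega)>0$ with the following property. Let $0<\sigma\le\sqrt A$. If a state has $H\le2n\sigma^2$ and a free user $i$ has $d_i\le\xi^2\sigma^2$, then

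$$
\kappa(\mu_i,[u]_{M\sigma})\le\kappa(\mu_i,v_i)+\eta\sigma^2 .
$$

*Proof.* Drop the index $i$. Put $s=M\sigma$, $s_0=M\sqrt A$, $B=2M^2e^{2s_0}$ and $\rho=\min(\mu,\nu)$. By Lemma 2(c), $\kappa(\mu,[u]_s)\le B\sigma^2$. We may therefore assume $\kappa(\mu,v)\le B\sigma^2\le BA$.

Lemma 1 then gives $\rho(v)\ge b'$, where $b'>0$ depends only on $BA$ and $\omega$. Lemma 4(c) gives $\nu(\psi(u))\le C_0\sigma^2$ with $C_0=C_0(A,c,\omega)$. In particular, $\rho(u)>0$ by Lemma 1.

*The kernel $g$ is nearly a product.* For each $z$,
$$\int\big(\sqrt{g(z,y)}-\sqrt{u(z)v(y)}\big)^2\mu(dy)=2\sqrt{u(z)}\,e(z).$$
The same integral with a plus sign is at most $4u(z)$. By Cauchy–Schwarz and the triangle inequality,
$$\int|g(z,y)-u(z)v(y)|\,\mu(dy)\le\min\Big\{\sqrt{8u(z)^{3/2}e(z)},\ 2u(z)\Big\}.$$
Let $U\ge3$. On $\{u\le U\}$, use the first bound and $\nu(\sqrt{ue})\le\sqrt d$. On $\{u>U\}$, use the second bound and $\psi(u)\ge u(\log U-1)$. This gives

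$$
\iint|g(z,y)-u(z)v(y)|\,\nu(dz)\,\mu(dy)\le\zeta\sigma,\qquad
\zeta=3U^{1/4}\xi+\frac{2C_0\sqrt A}{\log U-1}. \tag{4}
$$

*Its two factors are nearly proportional.* The measure $\rho\otimes\rho$ is symmetric and is dominated by $\nu\otimes\mu$. Since $g$ is symmetric, (4) implies
$$\iint|u(z)v(y)-u(y)v(z)|\,\rho(dz)\,\rho(dy)\le2\zeta\sigma .$$
Let $w=v\,\rho(u)/\rho(v)$. Integrating over $y$ inside the absolute value gives $\rho(|u-w|)\le2\zeta\sigma/b'$.

*The costs are close.* The map $t\mapsto\log[t]_s$ is $e^s$-Lipschitz and is bounded by $s$ in absolute value. By overlap, for every $L\ge1$,
$$\mu\big(|\log[u]_s-\log[w]_s|\big)\le2Le^s\zeta\sigma/b'+2s\,\omega(L).$$
Lemma 2(a) gives $\kappa(\mu,[w]_s)\le\kappa(\mu,w)=\kappa(\mu,v)$. Hence, by Lemma 2(c),
$$\kappa(\mu,[u]_s)\le\kappa(\mu,v)+4Me^{3s_0}\big(L\zeta/b'+M\omega(L)\big)\sigma^2 .$$
Choose $L$ large, then $U$ large, and then $\xi$ small, so that the coefficient of $\sigma^2$ is at most $\eta$. ∎

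### 3.3 Privacy Amplification with $f$-DP

We now bound the trade-off curve from both sides.

**Theorem 1 (Trade-off curve).** Let the population be $(c,\omega)$-regular for user 1. For every $A\ge1$ and $0<\eta<1$ there is $h_0=h_0(A,\eta,c,\omega)\ge1$ such that, whenever $h_0\le h\le An$,

$$
\Lambda\big((1-\eta)h\big)-\eta\sqrt{h/n}\ \le\ \ell(h)\ \le\ \Lambda\big((1+\eta)h\big)+\eta\sqrt{h/n}.
$$

*Proof.* Put $\sigma=\sqrt{h/n}\le\sqrt A$. Write $\nu_0=R_1(x)$ and $\nu_1=R_1(x')$ for the target's laws under $P$ and $Q$. In each half of the proof, $h_0$ is chosen last.

*Upper bound.* Take any neighboring datasets and a symmetric test with $Q(\varphi)\le e^{-h}$. Mixing $\varphi$ with the constant 1, we may assume $Q(\varphi)=e^{-h}$. Let $\gamma=P(\varphi)/Q(\varphi)$. Since $\Lambda\ge0$, we may assume $\gamma\ge1$.

Because $\nu\ge c\nu_1$, we have $H_0\le h+\log(1/c)\le2h$. Also $\gamma=\nu_0(u_0)/\nu_1(u_0)$. Lemmas 4(c) and 1 give $\nu_1(u_0)\ge b$, so $\gamma\le1/(bc)$.

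Let $M\ge1$ be a constant, fixed below. Take $\xi$ from Lemma 6 with accuracy $\eta/2$, and run the pinning procedure with $\theta=\xi^2\sigma^2$. At the final state put $X=\nu_0(u)-\gamma\nu_1(u)$. By Lemma 5, $\mathbb EX=0$. Moreover,
$$|X-(1-\gamma)|^2\le C\,\nu(|u-1|)^2\le8C\big(1-\nu(\sqrt u)\big).$$
So Lemma 5 gives $\operatorname{Var}X\le C_1\sigma^2$, with $C_1$ independent of $M$.

Define $\tau$ by $3\tau=1/(1+C_1M^2)$, and put $N=8/(c^2\xi^2\tau)$. Cantelli's inequality and two uses of Markov's inequality give
$$\Pr[X\ge-\sigma/M]\ge3\tau,\qquad \Pr[H>H_0+\log(1/\tau)]\le\tau,\qquad \Pr[|S|>N]\le\tau .$$
Hence some final state satisfies

$$
X\ge-\sigma/M,\qquad H\le h+\log\frac1{c\tau}\le2h,\qquad |S|\le N. \tag{5}
$$

Since $n\ge h_0/A$, a large $h_0$ ensures $N<\lfloor cn/2\rfloor$. The procedure therefore stopped because $d_i\le\theta$ for all free $i$.

Consider the tilt $\bar u=[u]_{M\sigma}$ at this state. Lemmas 4(c) and 2(b) give $\nu(|u-\bar u|)\le C\sigma/M$. With (5), this yields
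$$\gamma\,\nu_1(\bar u)\le\nu_0(\bar u)+C\sigma/M .$$
Since $\bar u\ge\min(u,1)$, Lemma 1 gives $\nu_0(\bar u)\ge b$. Thus $\log\gamma\le G(\bar u)+C\sigma/M$, where $C$ does not depend on $M$. Fix $M$ so that $C/M\le\eta$.

To bound the cost, apply Lemmas 6 and 4(a) to the free users, and Lemma 2(c) to the users in $S$. For large $h_0$,
$$K(\bar u)\le H+\frac{\eta h}2+2NM^2Ae^{2M\sqrt A}\le(1+\eta)h .$$
Therefore $\log\gamma\le\Lambda((1+\eta)h)+\eta\sigma$, as required.

*Lower bound.* We use Cramér's change of measure with a smoothed threshold. Take any inputs $x,x'$ and any tilt $u$ with $K(u)\le(1-\eta)h$, normalized so that $\nu(u)=1$. Choose the other inputs so that $\sum_{i\ge2}\kappa(\mu_i,u)\le(1-\eta)h+1$.

Let $s=M\sigma$ and $\bar u=[u]_s$. By Lemmas 3, 2(b) and 1, we have $\nu(|u-\bar u|)\le C\sigma/M$, and $\nu_j(u),\nu_j(\bar u)\ge b$ for $j=0,1$. We can therefore fix $M=M(A,\eta,c,\omega)$ so that

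$$
\log\frac{\nu_0(\bar u)}{\nu_1(\bar u)}\ge\log\frac{\nu_0(u)}{\nu_1(u)}-\frac{\eta\sigma}2 . \tag{6}
$$

By Lemma 2(a), $k:=\sum_{i\ge2}\kappa(\mu_i,\bar u)\le(1-\eta)h+1$.

Put $f=\log\bar u$ and $T=\sum_{i\ge2}f(Z_i)$. Let $\tilde{\mathbb E}$ denote expectation with independent $Z_i\sim\mu_i^{\bar u}$, and let $\bar T=\tilde{\mathbb E}T$. Under this law, $T$ has variance at most $ns^2=M^2h$. Also $\prod_{i\ge2}\mu_i(\bar u)=e^{\bar T-k}$. Define the symmetric test

$$
\varphi(z_1,\dots,z_n)=\min\Big\{1,\ \exp\Big(\sum_{j=1}^nf(z_j)-\bar T-\frac{\eta h}2\Big)\Big\}.
$$

Changing measure gives
$$\mathbb E[\varphi\mid Z_1=z]=e^{-k-\eta h/2}\,\bar u(z)\,F(f(z)),\qquad F(t)=\tilde{\mathbb E}\min\{1,e^{\bar T+\eta h/2-T-t}\}.$$

For large $h_0$ we have $s\le\eta h/4$. The integrand defining $F$ is 1-Lipschitz in $t$. It equals 1 on all of $[-s,s]$ unless $T>\bar T+\eta h/4$, an event of tilted probability $p\le16M^2/(\eta^2h)$. So on $[-s,s]$ the function $F$ is at least $1-p$ and has oscillation at most $2sp$. For large $h_0$, it follows that $F\ge1/2$ and
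$$\frac{\max F}{\min F}\le1+4sp\le e^{\eta\sigma/2}$$
on this interval.

Together with (6), and again for large $h_0$, this gives
$$\log\frac{P(\varphi)}{Q(\varphi)}\ge\log\frac{\nu_0(u)}{\nu_1(u)}-\eta\sigma,\qquad Q(\varphi)\ge\frac b2\,e^{-h+\eta h/2-1}\ge e^{-h}.$$
Scale $\varphi$ down so that $Q(\varphi)=e^{-h}$, and take the supremum over $x,x'$ and $u$. ∎

To convert this to DP, we restrict to the range in which the target's own message is not already $(\epsilon,0)$-private. That is, we fix $\epsilon_*,a>0$ such that some inputs $x,x'$ and some event $V\subset\mathcal Z$ satisfy

$$
R_1(x)(V)-e^{\epsilon_*}R_1(x')(V)\ge a. \tag{7}
$$

**Theorem 2 (Matching privacy bounds).** Let the population be $(c,\omega)$-regular for user 1, and assume (7). For every $0<\eta<1$ there is $C=C(\eta,c,\omega,a,\epsilon_*)$ such that, for all $n\ge C$ and all $0\le\epsilon\le\epsilon_*/(1+\eta)$,

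$$
\frac1{C\sqrt n}\,e^{-(1+\eta)E((1+\eta)\epsilon)}\ \le\ \delta(\epsilon)\ \le\ \frac C{\sqrt n}\,e^{-(1-\eta)E((1-\eta)\epsilon)} .
$$

*Proof.* Constants may now depend on all five parameters. For $\epsilon\le\epsilon_*$, the tilt $u=1+a^{-1}(e^\epsilon-1)\mathbf 1_V$ has $G(u)\ge\epsilon$ by (7). Bounding KL by $\chi^2$ gives

$$
E(\epsilon)\le Dn\epsilon^2,\qquad D=e^{2\epsilon_*}/a^2\ge1. \tag{8}
$$

Apply Theorem 1 with $A=1+2D\epsilon_*^2$ and accuracy $\eta'=\eta/(6\sqrt D)$, and assume $An\ge h_0$. With Lemma 3, it gives

$$
\ell(h)\le C\sqrt{h/n}\qquad(h_0\le h\le An). \tag{9}
$$

*Upper bound.* Put $E_-=E((1-\eta)\epsilon)$, so that $E_-\le(A-1)n$. In (1), the values $\alpha\le e^{-An}$ contribute at most
$$\beta(e^{-An})\le Ce^{-An}\le Ce^{-n}e^{-E_-}.$$

Now let $\alpha=e^{-h}$ with $h\le An$, and put $h'=\max(h,h_0)$. The contribution is positive only if $\ell(h)>\epsilon$, and then $\ell(h')>\epsilon$. By (9), the contribution is at most
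$$Ce^{-h'}\sqrt{h'/n}\le Cn^{-1/2}e^{-(1-\eta')h'}.$$
Since $(1-\eta')/(1+\eta')\ge1-\eta$, it suffices to show $(1+\eta')h'\ge E_-$.

Suppose not. Then (8) gives $\eta'\sqrt{h'/n}\le\eta\epsilon$, so Theorem 1 gives $\Lambda((1+\eta')h')>(1-\eta)\epsilon$. By the definitions of $\Lambda$ and $E$, this implies $E_-\le(1+\eta')h'$, a contradiction.

*Lower bound.* By Lemma 3, there is $C_2$ such that $\epsilon_0=C_2/\sqrt n$ satisfies $E(\epsilon_0)\ge h_0$. Take $n$ large enough that $2\epsilon_0\le\epsilon_*$.

For $\epsilon\ge\epsilon_0$, put $E_+=E((1+\eta)\epsilon)$ and $h=(1+\eta)E_+$. By (8), $h_0\le h\le\min(An,8Dn\epsilon^2)$. Since $(1-\eta')h>E_+$, Theorem 1 gives
$$\ell(h)\ge(1+\eta)\epsilon-\eta'\sqrt{8D}\,\epsilon\ge(1+\eta/2)\epsilon .$$
Hence
$$\delta(\epsilon)\ge e^{-h}\big(e^{\ell(h)}-e^\epsilon\big)\ge\frac{\eta C_2}{2\sqrt n}\,e^{-h}.$$
At $\epsilon=\epsilon_0$ we have $h\le8DC_2^2$. So for $\epsilon<\epsilon_0$, monotonicity gives $\delta(\epsilon)\ge\delta(\epsilon_0)\ge1/(C\sqrt n)$. ∎

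**Corollary 1 (Exact rate).** Fix $R_1$. Suppose the other users run randomizers from a fixed list $R^{(1)},\dots,R^{(q)}$, in proportions tending to $\pi_1,\dots,\pi_q>0$. Assume regularity with fixed $c,\omega$, and assume (7). Then, for all but countably many $\epsilon\in(0,\epsilon_*)$,

$$
\lim_{n\to\infty}\frac1n\log\frac1{\delta(\epsilon)}=I(\epsilon):=\inf_{u:\,G(u)\ge\epsilon}\ \sum_{j=1}^q\pi_j\inf_x\kappa(R^{(j)}(x),u)\ >0 .
$$

More precisely, this holds at every continuity point of the nondecreasing function $I$ in that interval.

*Proof.* The weights in $K(u)/n$ are $(1+o(1))\pi_j$, so $E/n\to I$ pointwise. Apply Theorem 2 and let $\eta\to0$. Positivity follows from Lemma 3. ∎

## 4 Results for Concrete Mechanisms

We evaluate the exponent and compare it with the clone bound. All numbers come from closed formulas; no simulation is involved.

**Setting.** The following populations are regular with constants independent of $n$. The budgets may all be distinct.

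- *$k$-ary randomized response with $\epsilon_i\le\epsilon_{\max}$.* Take $\nu$ uniform. All densities lie in $[e^{-\epsilon_{\max}},e^{\epsilon_{\max}}]$, so regularity holds for every user.
- *Laplace noise of scale $1/\epsilon_i$, with inputs in $[0,1]$ and $0<\epsilon_{\min}\le\epsilon_i\le\epsilon_{\max}$.* Suppose a fixed fraction of users have $\epsilon_i\le\epsilon_1$, and take $\nu=R_1(0)$. Then $r_{1,x}\le e^{\epsilon_{\max}}$, and those users have $r_{i,x}\ge(\epsilon_{\min}/\epsilon_{\max})e^{-\epsilon_{\max}}$.
- *Gaussian noise, with inputs in $[0,1]$ and standard deviations $s_i$ in a compact subset of $(0,\infty)$.* Suppose a fixed fraction of users have $s_i\ge(1+2\vartheta)s_1$ for a fixed $\vartheta>0$. Then $\nu=\mathcal N(0,(1+\vartheta)^2s_1^2)$ gives cover.

In the last two cases, overlap holds because the laws are uniformly tight, and their density ratios are uniformly bounded above and below on each compact interval. For a fixed target randomizer, (7) is available for every $\epsilon_*<\epsilon_1$ in the first two cases, and for every $\epsilon_*$ in the third.

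With finitely many Laplace budgets, each used by a positive fraction of the population, Corollary 1 therefore applies to every user. For Gaussian noise it applies to every level but the noisiest. In particular, those users have exponentially small $\delta$ with no additive term in the $\delta_i$.

**Privacy amplification with fixed $\epsilon$.** For binary randomized response, put $p_i=1/(1+e^{\epsilon_i})$, and let $\mathrm{kl}$ denote binary relative entropy.

**Proposition 1.** For $0\le\epsilon<\epsilon_1$, put $t=(e^{\epsilon+\epsilon_1}-1)/(e^{\epsilon_1}-e^\epsilon)$. Then, for every $n$,

$$
E(\epsilon)=\sum_{i=2}^n\mathrm{kl}\Big(\frac1{1+te^{\epsilon_i}}\,\Big\|\,p_i\Big),\qquad \delta(\epsilon)\le e^{\epsilon-E(\epsilon)} .
$$

*Proof.* By symmetry, take $u(0)=1\le u(1)$. Then $G(u)\ge\epsilon$ exactly when $u(1)\ge t$. For a Bernoulli law $\mu$,
$$\kappa(\mu,u)=\int_0^{\log u(1)}s\operatorname{Var}_s\,ds,$$
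where $\operatorname{Var}_s$ is the variance after the odds are multiplied by $e^s$. This is increasing in $u(1)$, and it is smallest at input 1. The formula for $E$ follows.

For the bound on $\delta$, take $x=1$ and $x'=0$ by symmetry. Let $T$ be the sum of the other users' bits, let $w_j=\Pr[T=j]$, and put $g=(e^{\epsilon_1}-e^\epsilon)p_1$. The hockey-stick divergence equals $g\sum_j(w_j-tw_{j+1})_+$.

The tilted law, proportional to $t^jw_j$, is that of a sum of independent bits. Such a law is log-concave, and its modes lie within 1 of its mean $\bar T$ (Darroch [6]). So only indices $j\ge\bar T-1$ contribute. By Markov's inequality, the divergence is at most
$$g\,t^{1-\bar T}\,\mathbb E\,t^T\le gt\,e^{-E(\epsilon)},$$
and $gt\le e^\epsilon$. ∎

Now consider the clone pair of [14] with these $p_i$, the largest values that an input-independent decomposition allows. Given $j$ clones, the target hides among $j$ fair bits. By Corollary 1, the profile at fixed $0<\epsilon<\epsilon_1$ is then $e^{-jd+o(j)}$, where $d=\mathrm{kl}(\frac1{1+t}\|\frac12)$. Averaging over $j$ shows that the clone bound has exponent

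$$
-\sum_{i\ge2}\log\big(1-2p_i+2p_ie^{-d}\big)+o(n).
$$

As $\epsilon\to0$, the ratio of the $i$th term of $E$ to the $i$th term here tends to $2(1-p_i)$. The Gaussian approximation instead replaces $E$ by its quadratic term, $\epsilon^2\sum_{i\ge2}p_i(1-p_i)/(2(1-2p_1)^2)$. Table 1 compares the three rates.

| $\epsilon$ | 0.178 ($t=1.25$) | 0.547 ($t=2$) | 1.046 ($t=4$) |
|---|---|---|---|
| Clone bound | 2.16 | 19.5 | 63.7 |
| **Exact rate** | **3.15** | **24.7** | **70.7** |
| Gaussian approximation | 3.44 | 32.4 | 118.6 |

*Table 1. Values of $10^3\lim\frac1n\log\frac1\delta$ for binary randomized response. Half of the users have budget $\log3$. The other half, including the target, have budget $\log9$.*

In each column, the clone bound overstates $\delta$ by a factor exponential in $n$, and the Gaussian approximation understates it by such a factor.

**Privacy amplification without cover.** A user with unusually heavy tails can be recognized from the largest message, and then $\delta$ need not decay exponentially.

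**Proposition 2.** Let the inputs lie in $[0,1]$.

(a) With Laplace noise, suppose user 1 has budget $1/2$ and every other user has budget at least 1. Then $\delta(\epsilon)\ge(e^{1/2}-e^\epsilon)^2/(8e^\epsilon n)$ for $0\le\epsilon<1/2$.

(b) With Gaussian noise, suppose user 1 has the largest standard deviation $s$, which is fixed and is shared by a fixed fraction of the users. Then $\log(1/\delta(\epsilon))=(s^2/2+o(1))\log^2n$ for every fixed $\epsilon>0$.

*Proof.* For both lower bounds on $\delta$, take $x=1$, $x'=0$ and all other inputs 0. Test whether some message exceeds a threshold $r$.

(a) Choose $r$ so that $y=e^{-r/2}$ equals $(e^{1/2}-e^\epsilon)/(2e^\epsilon n)$; then $r\ge1$. The event has $P$-probability at least $e^{1/2}y/2$ and $Q$-probability at most $(y+ny^2)/2$. Substitution gives the claim.

(b) Take $r=\frac12+s^2\log(2e^\epsilon n)$, and let $q_x=\Pr[\mathcal N(x,s^2)>r]$. The density ratio beyond $r$ gives $q_1\ge2e^\epsilon nq_0$. Hence
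$$\delta(\epsilon)\ge q_1-e^\epsilon nq_0\ge q_1/2=e^{-(s^2/2+o(1))\log^2n}.$$

For the upper bound, keep only the $N=\Theta(n)$ users at level $s$, since adding the others is post-processing. Write the pointwise infimum of their output densities as $\gamma\lambda$, where $\lambda$ is a probability density. The blanket bound [1, Lemma 5.3] states that the divergence for inputs $x,x'$ is at most
$$(\gamma N)^{-1}\,\mathbb E\Big(\sum_{j\le N}X_j\Big)_+ .$$
Here the $X_j$ are i.i.d. Each is 0 with probability $1-\gamma$, and otherwise equals the density ratio $(R_1(x)-e^\epsilon R_1(x'))/\lambda$ at a point $Y\sim\lambda$.

Every output density at level $s$ is at most $e^{(|z|+1)/s^2}\lambda(z)$. So, uniformly in $x,x'$, the $X_j$ have mean $\gamma(1-e^\epsilon)<0$ and bounded variance. For $L=n/\log^3n$,
$$\mathbb E(X_j-L)_+\le R_1(x)\{|z|>s^2\log L-1\}=e^{-(s^2/2+o(1))\log^2n}.$$
The one-sided Bernstein inequality gives $\Pr[\sum_j\min(X_j,L)>0]\le e^{-\Omega(\log^3n)}$. Therefore
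$$\mathbb E\Big(\sum_jX_j\Big)_+\le N\,\mathbb E(X_1-L)_++NL\,e^{-\Omega(\log^3n)},$$
which proves (b). ∎

Part (a) contradicts the reduction in [14] to the user with the largest budget. Take one Laplace user with budget 2, one with budget $1/2$, and $n-2$ with budget 1. That reduction analyzes the budget-2 user with inputs 0 and 1. For each budget-1 user, the two rejection regions of [14] contain $(-\frac14,\frac14)$ and $(\frac34,\frac54)$. Their clone probabilities are thus bounded below, and the clone pair has exponentially small $\delta$ at fixed $\epsilon>0$. For $\epsilon<1/2$, however, the protocol has $\delta=\Omega(1/n)$.

## 5 Conclusion

For regular populations, the privacy of the personalized shuffle model is governed by the cheapest common reweighting of the other users' messages that separates two inputs of the target. This gives matching bounds on the trade-off curve and on $\delta(\epsilon)$, from the central limit scale to exponentially small $\delta$. Two questions remain open: whether the constants can be made small enough for numerical accounting, and what general formula replaces $E$ for users without cover.

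## References

[1] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

[2] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP, 2017.

[3] J. Bretagnolle, C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 47, 1979.

[4] E Chen, Y. Cao, Y. Ge. A generalized shuffle framework for privacy amplification: Strengthening privacy guarantees and enhancing utility. AAAI, 2024.

[5] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.

[6] J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1964.

[7] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84, 2022.

[8] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

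[9] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA, 2019.

[10] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS, 2021.

[11] V. Feldman, A. McMillan, K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. SODA, 2023. Errata in arXiv:2208.04591.

[12] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[13] V. Jain, F. Koehler, A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. STOC, 2019.

[14] Y. Liu, Y. Liu, L. Xiong, Y. Gu, H. Chen. Enhanced privacy bound for shuffle model with personalized privacy. CIKM, 2024. arXiv:2407.18157.

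[15] Y. Liu, S. Zhao, L. Xiong, Y. Liu, H. Chen. Echo of neighbors: Privacy amplification for personalized private federated learning with shuffle model. AAAI, 2023.

[16] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

[17] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[18] A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.

[19] P. Su, H. Cheng, P. Wang. Decomposition-based optimal bounds for privacy amplification via shuffling. arXiv:2504.07414, 2025.

[20] S. Takagi, S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

[21] C. Wang, B. Su, J. Ye, R. Shokri, W. J. Su. Unified enhancement of privacy bounds for mixture mechanisms via $f$-differential privacy. NeurIPS, 2023.
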